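\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for String-Averaging
Expectation-Maximization in Emission Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Helou et al.\ that
String-Averaging Expectation-Maximization (SAEM) converges to a maximum
likelihood image. The proof follows the Kullback--Leibler distance from a
solution to the iterates. The singularity of the Poisson likelihood is
handled by clipping the ratio of measured to predicted counts, in the
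analysis only. The resulting inequality requires no smoothness estimates
along the iterates and no study of stationary points on the boundary. It
also shows that the hypothesis of strict convexity can be omitted, and it
comes with an explicit bound on the stepsizes.
\end{abstract}

\section{Introduction}

Expectation-Maximization (EM) is the standard iteration for maximum
likelihood reconstruction in Emission Tomography (ET) \cite{SV,VSK}. Each
of its iterations uses all the measurements. The Row-Action Maximum
Likelihood Algorithm (RAMLA) of Browne and De Pierro \cite{BD} uses them
one at a time, with diminishing stepsizes. The SAEM algorithm of Helou,
Censor, Chen, Chern, De Pierro, Jiang and Lu \cite{SAEM} runs RAMLA along
several ordered lists of measurements, called strings, and averages the
results, following the scheme of \cite{CEH}. The main theorem of
\cite{SAEM} states that SAEM converges to the minimizer of a weighted
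negative log-likelihood, provided that this function is strictly convex,
the starting image is positive, and the stepsizes are small enough,
nonsummable and square summable.

In this article we derive that theorem from a single inequality. It says
that a row step decreases the Kullback--Leibler distance from a solution,
up to a second order error, by the stepsize times the excess of a
\emph{clipped} negative log-likelihood for that row. The inequality can be
added along a string and averaged over strings, and convergence follows.
No result from the literature is needed, and strict convexity is not used.

Section~\ref{sec:problem} states the problem and discusses earlier proofs,
Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory}
contains the whole proof, and Section~\ref{sec:concl} concludes.

\section{Maximum likelihood in ET: the problem and related works}
\label{sec:problem}

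Let $A=(a^i_j)\in\R_+^{m\times n}$ be the system matrix, with rows $a^i$,
and let $b\in\R_+^m$ be the data. Up to a constant, the negative Poisson
log-likelihood of an image $x\in\R^n_+$ is $L=\sum_{i=1}^m L^i$, where
\begin{equation}\label{eq:Li}
L^i(x):=b_i\log\frac{b_i}{\ip{a^i}{x}}+\ip{a^i}{x}-b_i\ \in[0,+\infty].
\end{equation}
As usual, $L^i(x)=\ip{a^i}{x}$ if $b_i=0$, and $L^i(x)=+\infty$ if
$b_i>0=\ip{a^i}{x}$. The system $Ax=b$ need not be consistent.

The analysis in \cite{SAEM} belongs to the line of work \cite{BD,AF,HD},
which measures progress by the objective function. For a single string it
starts from the expansion
\begin{equation}\label{eq:expansion}
x^{k+1}=x^k-\lambda_kD(x^k)\nabla L(x^k)+O(\lambda_k^2),
\qquad D(x):=\operatorname{diag}(x_j/p_j),
\end{equation}
where the $p_j$ are positive constants. Boundedness of the iterates is
taken from \cite[Proposition~1]{BD}. Lipschitz continuity of $D\nabla L$
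near the iterates is obtained by adapting \cite[Corollary~1]{HD}, and
convergence of the objective values as in \cite[Lemma~3]{AF}. One then
finds a cluster point $\bar x$ with $D(\bar x)\nabla L(\bar x)=0$.

It still has to be shown that $\bar x$ is optimal. The proof in
\cite{SAEM} treats the last equation as sufficient for this, but on the
boundary of the orthant it is not. For the strictly convex problem with
$a^1=(1,1)$, $a^2=(1,0)$ and $b=(3,1)$, it holds at $(2,0)$, whereas the
minimizer is $(1,2)$. Helou, Zibetti and Miqueles
\cite[Section~3.1]{HZM} discuss this obstacle. In the strictly convex case
they refer to a further argument of \cite{HD}, which compares cluster
points that are optimal on faces of the orthant. To dispense with strict
convexity, they modify the algorithm.

We measure progress by the Kullback--Leibler distance from a solution
instead, an idea with a long history. It is used for classical EM in
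\cite{CT,VSK,Iusem}, and for block-iterative EM with consistent data in
\cite{Byrne}. Relaxed multiplicative updates for mixture weights, which
closely resemble RAMLA, are analyzed in this way by Tokdar, Martin and
Ghosh \cite{TMG} for random samples, and by Orseau, Lattimore and Legg
\cite{OLL} in terms of regret. The latter also read the update as a convex
combination, as we do in Proposition~\ref{prop:box}. Our passage from one
step to one cycle, and from there to convergence, follows the analysis of
incremental subgradient methods by Nedi\'c and Bertsekas \cite{NB}, which
was extended to strings in \cite{OHC}. Those two works use the Euclidean
distance and assume bounded subgradients, whereas $\nabla L^i$ is
unbounded. The ingredient we add is the clipping in
Propositions~\ref{prop:clip} and~\ref{prop:step}. Ahn and Fessler
\cite{AF} also alter the likelihood near its singularity, but they run
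their algorithms on the altered function. Here the iteration is unchanged.

\section{The string-averaging EM iteration}
\label{sec:alg}

Fix $p_1,\dots,p_n>0$. For a positive vector $y$, the RAMLA step for row
$i$ is $R^i_\lambda(y):=y-\lambda D(y)\nabla L^i(y)$, that is,
\begin{equation}\label{eq:step}
\bigl(R^i_\lambda(y)\bigr)_j
=y_j\left[1+\theta_j\left(\frac{b_i}{\ip{a^i}{y}}-1\right)\right],
\qquad \theta_j:=\frac{\lambda a^i_j}{p_j}.
\end{equation}
A string is an ordered subset $S_t=\{i^t_1,\dots,i^t_{m(t)}\}$ of
$\{1,\dots,m\}$. Different strings may overlap.

\begin{alg}[SAEM \cite{SAEM}]\label{alg:saem}
\leavevmode
\begin{description}
\item[Initialization] Take a positive vector $x^0$, strings
$S_1,\dots,S_T$, weights $w_t>0$ with $\sum_t w_t=1$, and stepsizes
$\lambda_k>0$.
\item[Iterative Step] From $x^k$, compute
\[
x^{k+1,t}:=R^{i^t_{m(t)}}_{\lambda_k}\circ\cdots\circ
R^{i^t_1}_{\lambda_k}(x^k)\quad(1\le t\le T),
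\qquad
x^{k+1}:=\sum_{t=1}^T w_t\,x^{k+1,t}.
\]
\end{description}
\end{alg}

The function to be minimized over $\R^n_+$ is
\begin{equation}\label{eq:Ltilde}
\tilde L:=\sum_{t=1}^T w_t\sum_{i\in S_t}L^i=\sum_{i=1}^m c_iL^i,
\qquad c_i:=\sum_{t:\,i\in S_t}w_t .
\end{equation}
It equals $L/T$ when the strings form a partition and the weights are
equal.

Rows that lie in no string can be deleted. So can zero rows with $b_i=0$,
while a zero row with $b_i>0$ would leave the algorithm undefined. A zero
column corresponds to a pixel that never changes and does not affect
$\tilde L$. We therefore assume, without loss of generality, that every
$c_i$ is positive and that $A$ has no zero row or column. Then $\tilde L$
is lower semicontinuous, finite at positive vectors, and tends to infinity
with $\|x\|$. Hence it attains its minimum $L^*$ over $\R^n_+$, on a set
which we call $X^*$. Finally, put
\[
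\kappa:=\max_{i,j}\,\frac{a^i_j}{p_j}.
\]

\section{Theoretical justification}
\label{sec:theory}

We first confine the iterates to a box. Let $\beta$ be the largest of the
numbers $x^0_j$ and $b_i/a^i_j$ (with $a^i_j>0$), and let
$Q:=(0,\beta]^n$.

\begin{prop}\label{prop:box}
If $y\in Q$ and $0<\lambda<1/\kappa$, then $R^i_\lambda(y)\in Q$ and
$\|R^i_\lambda(y)-y\|_\infty\le\kappa\beta\lambda$.
\end{prop}

\begin{proof}
Coordinates with $a^i_j=0$ do not move. Any other coordinate becomes
$(1-\theta_j)y_j+\theta_jv_j$, where $0<\theta_j\le\kappa\lambda<1$ and
$v_j:=b_iy_j/\ip{a^i}{y}$ satisfies $0\le v_j\le b_i/a^i_j\le\beta$.
\end{proof}

Since $Q$ is convex, all iterates and subiterates of
Algorithm~\ref{alg:saem} lie in $Q$ when every $\lambda_k$ is less than
$1/\kappa$.

The ratio $b_i/\ip{a^i}{x}$ may still be unbounded on $Q$, so we clip it.
Fix $M\ge e$ so large that
\begin{equation}\label{eq:M}
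c_ib_i(\log M-1)>L^*\qquad\text{for every $i$ with $b_i>0$}.
\end{equation}
For $x\in\R^n_+$ and $b_i>0$, reading $b_i/0$ as $+\infty$, define
\[
\rho_i(x):=\min\left\{\frac{b_i}{\ip{a^i}{x}},\,M\right\},\qquad
F^i(x):=b_i\log\rho_i(x)+\ip{a^i}{x}-b_i .
\]
For $b_i=0$, define $\rho_i:=0$ and $F^i:=L^i$. The clipped objective is
$F:=\sum_i c_iF^i$.

\begin{prop}\label{prop:clip}
Each $F^i$ is Lipschitz continuous on $\R^n_+$. The minimum of $F$ over
$\R^n_+$ is $L^*$, and it is attained exactly on $X^*$.
\end{prop}

\begin{proof}
As a function of $u=\ip{a^i}{x}\ge0$, $F^i$ is continuous, with derivative
$1$ for $u<b_i/M$ and $1-b_i/u\in[1-M,1]$ for $u>b_i/M$. Thus it is
Lipschitz. If $u\ge b_i/M$, then $F^i(x)=L^i(x)\ge0$. If $u<b_i/M$, then
$L^i(x)\ge F^i(x)\ge b_i(\log M-1)>0$. By \eqref{eq:M}, every $x$
therefore satisfies either $F(x)=\tilde L(x)$ or
$\tilde L(x)\ge F(x)>L^*$.
\end{proof}

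For $z\in X^*$ and positive $x$, consider the weighted Kullback--Leibler
distance
\[
V_z(x):=\sum_{j=1}^n p_j\left(z_j\log\frac{z_j}{x_j}+x_j-z_j\right).
\]
Its $j$-th term is $p_jx_j$ if $z_j=0$. Otherwise it is a strictly convex
function of $x_j>0$ with minimum value $0$ at $x_j=z_j$. Hence $V_z$ is
nonnegative and convex, and $V_z(x)\to0$ if and only if $x\to z$.

The next proposition is the central estimate. Clipping is harmless in it
because a larger ratio only increases the logarithms, which enter $V_z$
with a minus sign.

\begin{prop}\label{prop:step}
Let $z\in X^*$ and $C:=\kappa^2M^2\sum_jp_jz_j$. For every row $i$, every
positive $y$ and $0<\lambda\le1/(2\kappa)$,
\begin{equation}\label{eq:key}
V_z\bigl(R^i_\lambda(y)\bigr)
\le V_z(y)-\lambda\bigl(F^i(y)-L^i(z)\bigr)+C\lambda^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $u=\ip{a^i}{y}$, $\sigma=\ip{a^i}{z}$ and $\rho=\rho_i(y)$. The
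numbers $\theta_j(\rho-1)$ are at least $-1/2$, and at most
$\kappa M\lambda$ in absolute value. We use in turn \eqref{eq:step}, the
bound $\rho\le b_i/u$, and the inequality $\log(1+\xi)\ge\xi-\xi^2$ for
$\xi\ge-1/2$:
\begin{align*}
V_z\bigl(R^i_\lambda(y)\bigr)-V_z(y)
&=\lambda(b_i-u)-\sum_jp_jz_j\log\bigl(1+\theta_j(b_i/u-1)\bigr)\\
&\le\lambda(b_i-u)-\sum_jp_jz_j\log\bigl(1+\theta_j(\rho-1)\bigr)\\
&\le\lambda\,(b_i-u+\sigma-\sigma\rho)+C\lambda^2 .
\end{align*}
If $b_i=0$, the coefficient of $\lambda$ is $\sigma-u=L^i(z)-F^i(y)$. If
$b_i>0$, then $\sigma>0$ because $L^i(z)$ is finite, and
$\log\tau\le\tau-1$ with $\tau=\sigma\rho/b_i$ gives
\[
b_i-u+\sigma-\sigma\rho
\le\sigma-u-b_i\log\frac{\sigma\rho}{b_i}
=L^i(z)-F^i(y).\qedhere
\]
\end{proof}

We now add \eqref{eq:key} along the strings and average.

\begin{coro}\label{coro:cycle}
Suppose that $0<\lambda_k<1/\kappa$ for all $k$. For each $z\in X^*$ there
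is a constant $K$ such that, whenever $\lambda_k\le1/(2\kappa)$,
Algorithm~\ref{alg:saem} satisfies
\begin{equation}\label{eq:cycle}
V_z(x^{k+1})\le V_z(x^k)-\lambda_k\bigl(F(x^k)-L^*\bigr)+K\lambda_k^2 .
\end{equation}
\end{coro}

\begin{proof}
Let $G$ be a common Lipschitz constant of the $F^i$ in the maximum norm.
By Proposition~\ref{prop:box}, every subiterate $y$ of cycle $k$ is within
$m\kappa\beta\lambda_k$ of $x^k$, so that
$F^i(y)\ge F^i(x^k)-Gm\kappa\beta\lambda_k$. Adding \eqref{eq:key} along
$S_t$ thus gives, with $K:=m(C+Gm\kappa\beta)$,
\[
V_z(x^{k+1,t})\le V_z(x^k)
-\lambda_k\sum_{i\in S_t}\bigl(F^i(x^k)-L^i(z)\bigr)+K\lambda_k^2 .
\]
Multiply by $w_t$, sum over $t$, and use the convexity of $V_z$.
\end{proof}

We arrive at the main result. Its last sentence is the theorem of
\cite{SAEM}, in which the unspecified small bound on the stepsizes may be
any positive number below $1/\kappa$.

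\begin{thm}\label{thm:main}
Let $x^0$ be positive, and suppose that
\[
0<\lambda_k<1/\kappa,\qquad
\sum_{k=0}^\infty\lambda_k=\infty,\qquad
\sum_{k=0}^\infty\lambda_k^2<\infty .
\]
Then the sequence generated by Algorithm~\ref{alg:saem} converges to a
minimizer of $\tilde L$ over $\R^n_+$. In particular, if $\tilde L$ is
strictly convex, it converges to the unique minimizer.
\end{thm}

\begin{proof}
Let $z\in X^*$. Since $\lambda_k\to0$, inequality \eqref{eq:cycle} holds
for all large $k$. From then on, the nonnegative quantity
$V_z(x^k)+K\sum_{l\ge k}\lambda_l^2$ decreases in cycle $k$ by at least
$\lambda_k(F(x^k)-L^*)\ge0$. Consequently
\[
V_z(x^k)\ \text{converges for every } z\in X^*,
\qquad\text{and}\qquad
\sum_k\lambda_k\bigl(F(x^k)-L^*\bigr)<\infty .
\]
As $\sum_k\lambda_k=\infty$, we have $F(x^k)\to L^*$ along a subsequence.
Since $Q$ is bounded, we may take this subsequence to converge, to some
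$x^*\in\R^n_+$. By Proposition~\ref{prop:clip}, $F(x^*)=L^*$ and
$x^*\in X^*$. Now choose $z=x^*$. The convergent sequence $V_{x^*}(x^k)$
tends to $0$ along the subsequence, so its limit is $0$. Hence
$x^k\to x^*$.
\end{proof}

If strict convexity is retained, the same inequality allows us to drop
square summability instead.

\begin{coro}\label{coro:unique}
If $X^*=\{z\}$, then Theorem~\ref{thm:main} remains true with
$\lambda_k\to0$ in place of $\sum_k\lambda_k^2<\infty$.
\end{coro}

\begin{proof}
Fix $\varepsilon>0$. The closure of $\{x\in Q:V_z(x)\ge\varepsilon\}$ is
compact and does not contain $z$, so $F\ge L^*+\delta$ on it for some
$\delta>0$. For all large $k$, \eqref{eq:cycle} therefore gives
$V_z(x^{k+1})\le V_z(x^k)-\delta\lambda_k/2$ when
$V_z(x^k)\ge\varepsilon$, and $V_z(x^{k+1})\le2\varepsilon$ when
$V_z(x^k)<\varepsilon$. The first case cannot persist forever, because
$\sum_k\lambda_k=\infty$. After the second has occurred, $V_z(x^k)$ never
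exceeds $2\varepsilon$. Thus $V_z(x^k)\to0$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The convergence of SAEM, and of RAMLA as the case $T=1$, follows from the
one-step inequality \eqref{eq:key}. That inequality holds at every
positive vector, so the predicted counts never have to be bounded away
from zero. It also compares the iterates directly with a true minimizer,
so nonoptimal stationary points do not enter the proof.

The admissible stepsizes depend neither on the data nor on the starting
image. For the scaling $p_j=\sum_ia^i_j$ one has $\kappa\le1$, and
$\lambda_k<1$ suffices. Finitely many cycles with larger stepsizes do no
harm if they end at a positive vector, since the theorem can be applied
from that vector.

Strings of blocks are covered as well. The block step
$y-\lambda D(y)\sum_{i\in B}\nabla L^i(y)$ is the mean of the row steps
$R^i_{|B|\lambda}(y)$, $i\in B$. By the convexity of $Q$ and $V_z$,
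Propositions~\ref{prop:box} and~\ref{prop:step} hold for it, with $\kappa$
multiplied by $|B|$ and with $F^i$ and $L^i$ summed over $B$.

\begin{thebibliography}{99}

\bibitem{AF} S. Ahn and J. A. Fessler, Globally convergent image
reconstruction for emission tomography using relaxed ordered subsets
algorithms, \emph{IEEE Trans. Med. Imaging} 22 (2003), 613--626.

\bibitem{BD} J. Browne and A. R. De Pierro, A row-action alternative to
the EM algorithm for maximizing likelihoods in emission tomography,
\emph{IEEE Trans. Med. Imaging} 15 (1996), 687--699.

\bibitem{Byrne} C. L. Byrne, Accelerating the EMML algorithm and related
iterative algorithms by rescaled block-iterative methods, \emph{IEEE
Trans. Image Process.} 7 (1998), 100--109.

\bibitem{CEH} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of
sequential iterations for convex feasibility problems, in \emph{Inherently
Parallel Algorithms in Feasibility and Optimization and Their
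Applications}, Elsevier, 2001, 101--113.

\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady, Information geometry and
alternating minimization procedures, \emph{Statist. Decisions}, Suppl. 1
(1984), 205--237.

\bibitem{SAEM} E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern,
\'A. R. De Pierro, M. Jiang and H. H.-S. Lu, String-averaging
expectation-maximization for maximum likelihood estimation in emission
tomography, arXiv:1402.2455 (2014).

\bibitem{HD} E. S. Helou Neto and \'A. R. De Pierro, Convergence results
for scaled gradient algorithms in positron emission tomography,
\emph{Inverse Problems} 21 (2005), 1905--1914.

\bibitem{HZM} E. S. Helou, M. V. W. Zibetti and E. X. Miqueles,
Superiorization of incremental optimization algorithms for statistical
tomographic image reconstruction, arXiv:1608.04952 (2016).

\bibitem{Iusem} A. N. Iusem, A short convergence proof of the EM algorithm
for a specific Poisson model, \emph{Braz. J. Probab. Stat.} 6 (1992),
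57--67.

\bibitem{NB} A. Nedi\'c and D. P. Bertsekas, Incremental subgradient
methods for nondifferentiable optimization, \emph{SIAM J. Optim.} 12
(2001), 109--138.

\bibitem{OHC} R. M. de Oliveira, E. S. Helou and E. F. Costa,
String-averaging incremental subgradients for constrained convex
optimization with applications to reconstruction of tomographic images,
arXiv:1610.05823 (2016).

\bibitem{OLL} L. Orseau, T. Lattimore and S. Legg, Soft-Bayes: Prod for
mixtures of experts with log-loss, \emph{Proc. Algorithmic Learning
Theory}, 2017; arXiv:1901.02230.

\bibitem{SV} L. A. Shepp and Y. Vardi, Maximum likelihood reconstruction
for emission tomography, \emph{IEEE Trans. Med. Imaging} 1 (1982),
113--122.

\bibitem{TMG} S. T. Tokdar, R. Martin and J. K. Ghosh, Consistency of a
recursive estimate of mixing distributions, \emph{Ann. Statist.} 37
(2009), 2502--2522.

\bibitem{VSK} Y. Vardi, L. A. Shepp and L. Kaufman, A statistical model
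for positron emission tomography, \emph{J. Amer. Statist. Assoc.} 80
(1985), 8--20.

\end{thebibliography}
\end{document}
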